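# The Euclidean Norm of the Model Costs Is the Communication Threshold for Ensemble Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $K$ pre-trained models with transmission costs $c=(c_1,\dots,c_K)$ and may send models of total cost at most $B$ to each client. This paper determines how large $B$ must be to learn the best ensemble of all $K$ models. Under the logarithmic loss, a small constant excess risk is attainable in $T\ge\mathrm{poly}(K)$ rounds if and only if, up to constant factors, $B\ge\|c\|_2+\|c\|_1/\ln T$. Among $K$ models of equal size, about $\sqrt K$ per client are therefore necessary and sufficient given unlimited data, and about $K/\ln K$ given polynomially many rounds. The required budget is found up to constant factors for every smaller accuracy. Below the threshold, the minimax excess risk is found up to an additive constant. The same threshold holds for the class of bounded convex losses of real-valued predictions.

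## I. Introduction

In federated learning, a server trains a predictor on data that stay with its clients [1]. A predictor that is too large for the downlink, or for a client's memory, must be trained without any client evaluating all of it. Ensembles of pre-trained models seem well suited to this task, because they can be transmitted in pieces.

FedBoost [2] learns the weights of an ensemble by sending a random subset of the models in each round. Its main application is density estimation under the logarithmic loss. It meets the communication budget only in expectation, and its guarantee contains a sampling bias that does not vanish with the number of rounds. Ghari and Shen [3] asked for a *hard* budget, respected in every round, with models of unequal costs. Their algorithm EFL-FG meets such a budget and has regret of order $T^{3/4}$, but its benchmark is the best *single* model. Faster rates are known for that benchmark [4]–[6]. However, the best ensemble can be far better than every one of its members. These results leave open whether it can be learned under a hard budget at all.

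Work on partially observed attributes gives a partial answer. For the squared loss, two attributes per example suffice, because the risk depends only on second moments [7], [8]. Bullins, Hazan and Koren [9] showed that the absolute and hinge losses have a positive limit on the attainable precision. None of these results identifies the budget that ensemble learning requires.

This paper identifies it. For excess logarithmic risk $\varepsilon$ in $T\ge\mathrm{poly}(K/\varepsilon)$ rounds, the smallest hard budget is
$$\Theta\Big(\kappa_n(c)+\frac{n\|c\|_1}{\ln T}\Big),\qquad n=\lceil\ln(1/\varepsilon)\rceil,$$
where the explicit quantity $\kappa_n(c)$ grows from $\|c\|_2$ to $\|c\|_1$ with $n$. Moreover, whenever each single model fits in the budget, the minimax excess risk is
$$\ln\Big(1+\frac{\|c\|_2^2}{B^2}+\frac{\|c\|_1}{B\ln T}\Big)+O(1).$$
The algorithm writes the gradient of the loss in terms of the winner of a random race among the models, and estimates who wins from few models. The lower bounds apply to every adaptive randomized server.

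## II. Problem Statement and Preliminaries

There are $K\ge2$ models with costs $c_k>0$. Write $C=\|c\|_1$ and $c(S)=\sum_{k\in S}c_k$, and let $c_S$ be the restriction of $c$ to $S$. On a sample $(x,y)$, model $k$ assigns likelihood $X_k=f_k(y\mid x)>0$ and incurs the loss $-\ln X_k$, which is assumed integrable. An ensemble is a point $w$ of the probability simplex $\Delta$. Its loss is $-\ln\langle w,X\rangle$, and its excess risk is
$$\mathcal E(w)=\max_{u\in\Delta}\ \mathbb E\ln\frac{\langle u,X\rangle}{\langle w,X\rangle}.$$

In round $t=1,\dots,T$, the server chooses $S_t\subseteq[K]$ with $c(S_t)\le B$, using past reports and its own randomness. A client draws a fresh sample from an unknown distribution and reports the losses of the models in $S_t$. These determine the loss of every ensemble supported on $S_t$, so this is the feedback of [3]. If several clients take part in a round, $T$ counts samples.

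The server finally outputs $\hat w\in\Delta$. As in [2], the budget constrains training, and $\hat w$ may use all the models. Define
$$\mathcal E^*(B,T)=\inf_{\text{server}}\ \sup_{\text{law of }X}\mathbb E\,\mathcal E(\hat w),\qquad B^*(\varepsilon,T)=\inf\{B>0:\mathcal E^*(B,T)\le\varepsilon\}.$$

For an integer $n\ge1$, let
$$\kappa_n(c)=\min_{H\subseteq[K]}\big\{c(H)+\sqrt n\,\|c_{[K]\setminus H}\|_2\big\},\qquad \Phi_n=\kappa_n(c)+\frac{nC}{\ln T}.$$
Up to constants, $\kappa_n$ is the interpolation functional that governs the tails of Rademacher sums [10]. It satisfies
$$\|c\|_2=\kappa_1(c)\le\kappa_n(c)\le C,\qquad \kappa_n(c)\le\sqrt{n/m}\,\kappa_m(c)\quad(m\le n).$$
For unit costs, $\kappa_n=\min\{K,\sqrt{nK}\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is declared fixed.

To *pack items at level $s$* means to scan them and close the current part as soon as its total size reaches $s$. If no item exceeds $s$, the closed parts have size in $[s,2s)$, and at most one remainder of size below $s$ is left.

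## III. Ensemble Federated Learning with Polynomials

This section first builds a polynomial whose monomials are affordable sets of models. The server then uses it both to choose transmissions and to update the ensemble.

### A. Sampling Polynomial Generation

To *bundle at scale $\beta$*, make each model of cost at least $\beta$ its own bundle, and pack the other models at level $\beta$. Let $d_1,\dots,d_M$ be the costs of the bundles.

Every function $p$ on $\{0,1\}^M$ has a unique expansion
$$p(z)=\sum_{R\subseteq[M]}\hat p(R)\prod_{i\in R}\sigma_i,\qquad \sigma_i=1-2z_i.$$
Its *weight* is $W=\sum_R|\hat p(R)|$. Its *$d$-degree* is the largest $d(R)$ with $\hat p(R)\ne0$. Under products, weight is submultiplicative and degree is subadditive. With $|z|=\sum_iz_i$, the server needs
$$p(0)=1,\qquad 0\le p(z)\le\frac{e^{-n}}{16|z|^2}\quad(z\ne0).\tag{1}$$
The degree of $p$ will determine the budget, and its weight the number of rounds.

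Put $a_i=\lceil d_i/\beta\rceil$. For a nonempty $V\subseteq[M]$, define $g_j(z)$ by
$$Y_z(u)=\sum_{i\in V}a_i\frac{1-\sigma_iu^{a_i}}{1+\sigma_iu^{a_i}},\qquad \frac1{Y_z(u)}=\sum_{j\ge0}g_j(z)u^j.$$
With $D=\lceil5\|a_V\|_2\rceil$, set
$$\tilde q(z)=\frac1D\sum_{j<D}\Big(1-\frac jD\Big)g_j(z),\qquad q_V=\tilde q/\tilde q(0).$$
Finally, let $F(v_1,\dots,v_m)$ be the coefficient of $u^{4n}$ in
$$\frac1{1-u}\prod_{h=1}^m\frac{1-u}{1-v_hu}.\tag{2}$$

> **Algorithm 1: Sampling Polynomial Generation**
>
> **Input:** costs $c$, precision $n$, horizon $T$.
> 1. Bundle at scale $\beta=A_1\Phi_n/\ln T$, where $A_1$ is a large absolute constant.
> 2. Choose $H$ attaining $\kappa_n(a)$ and put $\tau=\|a_{[M]\setminus H}\|_2$. Add to $H$ every $i$ with $a_i>\tau/\sqrt n$. Let $V=[M]\setminus H$.
> 3. Pack $V$, with sizes $a_i^2$, at level $\tau^2/n$ into parts $V_1,\dots,V_m$.
>
> **Output:** $p=\big(q_V\,F(q_{V_1},\dots,q_{V_m})\big)^2\prod_{i\in H}(1-z_i)$. The squared factor is omitted if $V=\emptyset$.

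### B. Ensemble Federated Learning

The negative gradient of the loss has coordinates $X_k/\langle w,X\rangle$, and the denominator involves every model. Give model $k$ the score $w_kX_k/\xi_k$, where the $\xi_k$ are independent standard exponential variables. Then
$$\Pr(k\text{ has the highest score}\mid X)=\frac{w_kX_k}{\langle w,X\rangle}.\tag{3}$$
The best model of a bundle wins exactly when no other bundle beats it. This is the type of event that (1) approximates.

> **Algorithm 2: Ensemble Federated Learning with a Sampling Polynomial**
>
> **Input:** bundles, a polynomial $p$ of weight $W$, exploration rate $\gamma\in(0,\frac12]$, number of rounds $T'$.
>
> **Initialize:** $v_1$ uniform, $\Gamma=K^2W/\gamma$, $\eta=\Gamma^{-1}\sqrt{2\ln K/T'}$.
>
> **For** $t=1,\dots,T'$:
> 1. Set $w_{k,t}=(1-\gamma)v_{k,t}+\gamma/K$.
> 2. Independently draw $I$ uniformly from $[M]$, and $R$ with probability $|\hat p(R)|/W$.
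> 3. Transmit the bundles in $R\cup\{I\}$. Score their models using the reported losses and fresh $\xi_k$.
> 4. Let $J$ be the best-scoring model of bundle $I$. For $i\in R$, set $z_i=1$ if bundle $i$ has a strictly higher score than $J$, and $z_i=0$ otherwise.
> 5. Set $\hat r_{k,t}=\mathbf 1\{k=J\}\,\dfrac{MW}{w_{k,t}}\,\operatorname{sgn}\hat p(R)\prod_{i\in R}(1-2z_i)$.
> 6. Update $v_{k,t+1}\propto v_{k,t}\exp(\eta\hat r_{k,t})$.
>
> **Output:** $\hat w=\frac1{T'}\sum_tw_t$.

**Comparison with approximate degree.** Approximating the indicator of $z=0$ is a classical problem. Its degree is known for unit costs [11], [12]. For general costs and constant error it is $\Theta(\|c\|_2)$, by Ambainis's variable-time quantum search [13] and the dual polynomial of Bogdanov, Mande, Thaler and Williamson [14]. Trade-offs between degree and weight for unit costs appear in [15]–[17].

The present proofs build on these ideas. The function $Y_z$ is suggested by the electrical view of quantum walks [18], and (2) is a version of Sherstov's robust product [19]. The two indistinguishable laws used for Theorem 1 could also be obtained from [14] and [10]. Lemma 9 is in the spirit of the passage from perfect to approximate indistinguishability in [16].

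Ensemble learning needs two further ingredients. The upper bound needs a one-sided error that is summable over the ranks of the race, together with small weight for unequal costs. The lower bound below the threshold needs many mutually indistinguishable laws, each of which almost always puts the winner in its own group of models.

### C. Risk Analysis

Let $A$ be a sufficiently large absolute constant. The theorems use the following conditions.

**(a1)** $0<\varepsilon\le1/200$ and $T\ge(K/\varepsilon)^A$.

**(a2)** $B\ge\max_kc_k$ and $T\ge K^A$.

**Theorem 1.** *Under (a1), with $n=\lceil\ln(1/\varepsilon)\rceil$,*
$$B^*(\varepsilon,T)=\Theta\Big(\kappa_n(c)+\frac{nC}{\ln T}\Big).$$

**Theorem 2.** *Under (a2),*
$$\big|\mathcal E^*(B,T)-\ln(1+G)\big|=O(1),\qquad G=\frac{\|c\|_2^2}{B^2}+\frac{C}{B\ln T}.$$

The analysis in [3] assumes a bounded convex loss. The next condition is that setting with real-valued predictions.

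**(a3)** The predictions $X_k=f_k(x)$ lie in a known compact interval. An ensemble incurs $\mathcal L(\langle w,X\rangle,y)$, where the known loss $\mathcal L(\cdot,y)$ is continuous, convex and $[0,1]$-valued on that interval. Clients report $y$ and the predictions of the transmitted models.

Let $B^*_{\rm cvx}(\varepsilon,T)$ be the smallest budget that gives expected excess risk at most $\varepsilon$, against the best ensemble, for every such interval and loss.

**Theorem 3.** *Under (a1) and (a3),*
$$\Omega\Big(\|c\|_2+\frac C{\ln T}\Big)\le B^*_{\rm cvx}(\varepsilon,T)\le O\Big(\frac{\|c\|_2}{\sqrt\varepsilon}+\frac C{\varepsilon\ln T}\Big).$$

*Proofs.* See the Appendix.

These results separate hard budgets from expected ones. If only $\mathbb E\,c(S_t)\le B$ is required, with $B\le C$, the server can transmit everything with probability $B/C$ and nothing otherwise. Algorithm 2, with a single bundle and estimates multiplied by $C/B$, then reaches accuracy $\varepsilon$ in $\mathrm{poly}(K,C/B,1/\varepsilon)$ rounds. Under a hard budget below a small multiple of $\|c\|_2$, no number of rounds reaches accuracy $1/200$.

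The restriction to real-valued predictions in Theorem 3 cannot be dropped. Let model $k$ predict $\sigma_ke_k\in\mathbb R^K$, where $\sigma$ is uniform among the sign vectors of an unknown parity $\pm$. Choose interior points $u^\pm$ of $\Delta$ with $u^+_1=u^-_2=0.9$. Take as loss the largest convex function on the unit $\ell_1$ ball that is at most $1$ and vanishes at each point $(\sigma_ku_k^{\mathrm{parity}(\sigma)})_k$. Each facet contains exactly one such point, so $w$ has excess risk $1-\min_kw_k/u_k^\pm$. These two quantities sum to at least $8/9$, and no proper subset of the models reveals anything about the parity. Hence every $B<C$ leaves excess risk at least $4/9$.

## IV. Examples

Table I evaluates Theorem 1 for three cost profiles at a fixed small accuracy.

**Table I. Order of the required budget.**

| Costs $c_k$ | Largest model | Best ensemble, unlimited rounds | Best ensemble, $\mathrm{poly}(K)$ rounds | All models |
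|---|---|---|---|---|
| $1$ | $1$ | $\sqrt K$ | $K/\ln K$ | $K$ |
| $k^{-1/2}$ | $1$ | $\sqrt{\ln K}$ | $\sqrt K/\ln K$ | $\sqrt K$ |
| $k^{-1}$ | $1$ | $1$ | $1$ | $\ln K$ |

For unit costs, the theorems describe both sides of the transition.

- If $1\le B\le\sqrt K$, the excess risk with unlimited data is $\ln(K/B^2)+O(1)$.
- If $B$ lies between a large multiple of $\sqrt K$ and a small multiple of $K$, the excess risk with unlimited data is $\exp(-\Theta(B^2/K))$.
- If $B=K^\alpha$ with fixed $\alpha\in(\frac12,1)$, reaching a fixed small accuracy takes $\exp(\Theta(K^{1-\alpha}))$ rounds.

## V. Conclusion

Competing with the best single model requires only that each model fit in the budget. Competing with the best ensemble requires a hard budget of order $\|c\|_2$, and of order $\|c\|_2+\|c\|_1/\ln T$ when only $T$ rounds are available. For the logarithmic loss, the dependence on the accuracy is also tight. For general bounded convex losses, the bounds match at fixed accuracy, and the exact dependence on $\varepsilon$ is not determined here. The lower bounds concern protocols that transmit whole models and receive their evaluations. They do not cover compression of the models or sharing of raw data.

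## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] J. Hamer, M. Mohri and A. T. Suresh, "FedBoost: A communication-efficient algorithm for federated learning," ICML, 2020.

[3] P. M. Ghari and Y. Shen, "Graph-assisted communication-efficient ensemble federated learning," arXiv:2202.13447, 2022.

[4] Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," ICML, 2014.

[5] E. M. Saad and G. Blanchard, "Constant regret for sequence prediction with limited advice," ALT, 2023.

[6] P. M. Ghari and Y. Shen, "Budgeted online model selection and fine-tuning via federated learning," arXiv:2401.10478, 2024.

[7] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, "Efficient learning with partially observed attributes," JMLR, 2011.

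[8] E. Hazan and T. Koren, "Linear regression with limited observation," ICML, 2012.

[9] B. Bullins, E. Hazan and T. Koren, "The limits of learning with missing data," NIPS, 2016.

[10] S. J. Montgomery-Smith, "The distribution of Rademacher sums," Proc. AMS, 1990.

[11] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," Computational Complexity, 1994.

[12] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," FOCS, 1999.

[13] A. Ambainis, "Quantum search with variable times," arXiv:quant-ph/0609168, 2006.

[14] A. Bogdanov, N. S. Mande, J. Thaler and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

[15] R. Servedio, L.-Y. Tan and J. Thaler, "Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions," COLT, 2012.

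[16] A. Bogdanov and C. Williamson, "Approximate bounded indistinguishability," ICALP, 2017.

[17] X. Huang and E. Viola, "Approximate degree, weight, and indistinguishability," ACM Trans. Computation Theory, 2022.

[18] A. Belovs, "Quantum walks and electric networks," arXiv:1302.3143, 2013.

[19] A. A. Sherstov, "Making polynomials robust to noise," Theory of Computing, 2013.

[20] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[21] T. M. Cover, "An algorithm for maximizing expected log investment return," IEEE Trans. Information Theory, 1984.

## Appendix A. Proofs of the Upper Bounds

Four lemmas are established first.

**Lemma 4.** *Bundling at scale $\beta$ gives $\kappa_n(c)\le\kappa_n(d)\le\kappa_n(c)+\sqrt{2n\beta C}$. If $\beta\le C/4$, then also $\kappa_n(d)\ge\frac12\min\{C,\sqrt{n\beta C}\}$.*

*Proof.* Merging items preserves their total cost and does not decrease their Euclidean norm. This gives the first inequality.

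For the second, take an optimal $H$ for $c$ and keep only its models of cost at least $\beta$, which are bundles. The packed bundles have total squared cost at most $2\beta C$.

For the last, consider any set $H$ of bundles with $d(H)<C/2$. Outside $H$, the bundles of cost at least $\beta$ have total cost at least $C/4$. Their total squared cost is therefore at least $\beta C/4$. ∎

**Lemma 5.** *The polynomial $q_V$ is well defined. It has $a$-degree at most $5\|a_V\|_2$ and weight at most $3^{5\|a_V\|_2}$. It equals $1$ if $z_V=0$, and lies in $[0,1/(4|z_V|)]$ otherwise.*

*Proof.* We drop the subscript $V$. Each summand of $Y_z$ has positive real part on the open unit disc, so the same holds for $1/Y_z$, whose Taylor coefficients are real. By the Herglotz representation, there is a finite positive measure $\mu_z$ on $(-\pi,\pi]$ with
$$\frac1{Y_z(u)}=\int\frac{e^{\mathrm i\theta}+u}{e^{\mathrm i\theta}-u}\,d\mu_z(\theta).$$
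Thus $g_0=\int d\mu_z$ and $g_j=2\int\cos j\theta\,d\mu_z$ for $j\ge1$. Fejér's identity gives
$$\tilde q(z)=\int k_D\,d\mu_z\ge0,\qquad k_D(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2,\quad k_D(0)=1.$$
For real $r\in(0,1)$, taking real parts in the representation gives
$$\frac{1-r}{(1+r)Y_z(r)}=\int\frac{(1-r)^2}{(1-r)^2+4r\sin^2(\theta/2)}\,d\mu_z.\tag{4}$$

Let $z=0$ and $r\uparrow1$. Since $Y_0(r)\sim(1-r)\|a\|_2^2/2$, dominated convergence in (4) gives $\mu_0(\{0\})=\|a\|_2^{-2}$. Hence $\tilde q(0)\ge\|a\|_2^{-2}$.

Now let $z\ne0$ and $r=1-1/D$. All summands of $Y_z(r)$ are positive, and each $i$ with $z_i=1$ contributes at least $a_i/(1-r^{a_i})\ge D$. The integrand of (4) is at least $k_D/5$, because $k_D\le\min\{1,(D\sin(\theta/2))^{-2}\}$. Therefore $\tilde q(z)\le5/(D^2|z|)$, and $q(z)\le1/(5|z|)$.

It remains to bound degree and weight. We have
$$\frac{Y_z(u)}{\|a\|_1}=1+2\sum_i\frac{a_i}{\|a\|_1}\sum_{l\ge1}(-\sigma_i)^lu^{la_i}.$$
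For $j\ge1$, the coefficient of $u^j$ has $a$-degree at most $j$ and weight at most $2$. By the recursion for the reciprocal series, $g_j$ has $a$-degree at most $j$ and weight at most $3^j/\|a\|_1$. So $q$ has $a$-degree at most $D-1\le5\|a\|_2$, and its weight is at most
$$\frac{\|a\|_2^2}{D\|a\|_1}\sum_{j<D}3^j\le3^{D-1}.\qquad∎$$

**Lemma 6.** *There are absolute constants $A_1\ge1$ and $\alpha_0\in(0,\frac1{12}]$ with the following property. If $1\le n\le\alpha_0\ln T$, the output of Algorithm 1 satisfies (1) and has weight $W\le T^{1/4}$. Moreover, $d(R\cup\{i\})=O(\Phi_n)$ for every $i$ and every $R$ with $\hat p(R)\ne0$.*

*Proof.* Write $\kappa=\kappa_n(a)$. The items added in step 2 have total $a$-cost at most $\sqrt n\tau$, so $a(H)\le\kappa$ afterwards. Step 3 produces $m\le n$ parts, each of Euclidean norm at most $\tau\sqrt{2/n}$.

We have $F(1,\dots,1)=1$, so $p(0)=1$. Suppose that every $v_h$ lies in $\{1\}\cup[0,\frac14]$ and that not all equal $1$. Then (2) is analytic in $|u|<4$ and has modulus at most $6^n$ on $|u|=2$. Cauchy's estimate gives $|F(v)|\le(3/8)^n$. If $z\ne0$ and $p(z)\ne0$, then $z$ is supported on $V$, and Lemma 5 gives $p(z)\le(9/64)^n/(16|z|^2)$. This proves (1).

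The polynomial $F$ has total degree at most $4n$. The sum of its absolute coefficients is at most the coefficient of $u^{4n}$ in $(1+u)^n/(1-u)^{n+1}$. Evaluating this series at $u=\frac12$ bounds that coefficient by $2\cdot48^n$. By Lemma 5, $p$ has $a$-degree at most
$$\kappa+2\big(5\tau+20\sqrt{2n}\,\tau\big)=O(\kappa),$$
and weight $e^{O(n+\kappa)}$.

Every bundle satisfies $d_i\le\beta a_i$. Every bundle other than the remainder satisfies $\beta a_i\le2d_i$, and the remainder has $a_i=1$. Hence $\beta\kappa\le2\kappa_n(d)+\beta$. Lemma 4 and the choice of $\beta$ give $\kappa_n(d)\le3\sqrt{A_1}\,\Phi_n$, so
$$\kappa\le1+6\ln T/\sqrt{A_1}.$$
Choosing $A_1$ large and $\alpha_0$ small gives $W\le T^{1/4}$. Finally, $d(R\cup\{i\})\le O(\beta\kappa)+\|d\|_2=O(\Phi_n)$. ∎

The next lemma verifies an approximate form of the optimality condition for log-optimal portfolios; see [21].

**Lemma 7.** *If $p$ satisfies (1), then for every $k$ and a fresh sample $X$, Algorithm 2 gives*
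$$\mathbb E\frac{X_k}{\langle\hat w,X\rangle}\le\Lambda:=\frac{1+e^{-n}/8}{1-\gamma}+\frac{K^2W}{\gamma}\sqrt{\frac{2\ln K}{T'}}.$$
*Any random $\hat w$, independent of $X$, for which these $K$ expectations are at most $\Lambda$ has $\mathbb E\,\mathcal E(\hat w)\le\ln\Lambda$.*

*Proof.* Condition on the past and on the sample $X_t$ of round $t$. For the analysis, give a score to every model. The scores are almost surely distinct. Let $z^{(i)}$ indicate the bundles that beat bundle $i$. Averaging over $I$ and $R$ gives, for $k$ in bundle $i$,
$$r_{k,t}:=\mathbb E[\hat r_{k,t}\mid\text{past},X_t]=\frac1{w_{k,t}}\mathbb E_\xi\big[\mathbf 1\{k\text{ is best in bundle }i\}\,p(z^{(i)})\big].$$
Since $p\ge0$ and $p(0)=1$, (3) gives
$$r_{k,t}\ge X_{k,t}/\langle w_t,X_t\rangle.\tag{5}$$
The numbers $|z^{(i)}|$ take each value $0,\dots,M-1$ exactly once. By (1) and the nonnegativity of $r_t$,
$$(1-\gamma)\langle v_t,r_t\rangle\le\langle w_t,r_t\rangle=\mathbb E_\xi\sum_ip(z^{(i)})\le1+e^{-n}/8.\tag{6}$$

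The estimates lie in $[-\Gamma,\Gamma]$. For any such sequence, exponential weights with the stated $\eta$ satisfy [20, Theorem 2.2]
$$\sum_t\hat r_{k,t}-\sum_t\langle v_t,\hat r_t\rangle\le\Gamma\sqrt{2T'\ln K}.$$
Taking expectations and using (5) and (6) gives $\frac1{T'}\sum_t\mathbb E[X_{k,t}/\langle w_t,X_t\rangle]\le\Lambda$. The sample $X_t$ is independent of $w_t$, and $w\mapsto1/\langle w,X\rangle$ is convex. This proves the first claim.

For an optimal $u$, Jensen's inequality gives $\mathbb E\,\mathcal E(\hat w)\le\ln\sum_ku_k\mathbb E[X_k/\langle\hat w,X\rangle]\le\ln\Lambda$. ∎

**Upper bound of Theorem 1.** Under (a1), $n\le\alpha_0\ln T$. Run Algorithms 1 and 2 with $\gamma=\varepsilon/8$ and $T'=T$. By Lemma 6, every transmission costs $O(\Phi_n)$. In Lemma 7, the first term of $\Lambda$ is at most $1+\varepsilon/2$. The second is at most $\varepsilon/2$ when $A$ is large. ∎

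**Upper bound of Theorem 2.** Give model $k$ the size $c_k^2/B^2+c_k/(B\ln T)$. The sizes sum to $G$. Fix a small absolute constant $\alpha$. Make each model of size at least $\alpha$ its own group, and pack the rest at level $\alpha$. This gives $N\le1+G/\alpha$ groups.

The cost vector of a packed group has $\Phi_1\le(\sqrt{2\alpha}+2\alpha)B$. For small $\alpha$, Lemma 6 therefore allows Algorithm 2 to run within that group under budget $B$. Run it for $\lfloor T/K\rfloor$ rounds with $n=1$ and $\gamma=\frac12$. By Lemma 7 and (a2), the output $\hat w^{(h)}$ of group $h$ satisfies
$$\mathbb E\big[X_k/\langle\hat w^{(h)},X\rangle\big]\le3$$
for each $k$ in the group. A singleton group satisfies this without any transmission.

Output $\hat w=\frac1N\sum_h\hat w^{(h)}$. Then $\mathbb E[X_k/\langle\hat w,X\rangle]\le3N$ for every $k$. The expected excess risk is at most $\ln(3N)\le\ln(1+G)+O(1)$. ∎

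**Upper bound of Theorem 3.** A continuous, convex, nonincreasing function $\psi$ on $[0,\infty)$ that eventually vanishes has the representation
$$\psi(s)=\int(1-s/\tau)_+\,\tau\,\psi''(d\tau),$$
and the mixing measure has mass $\psi(0)$. Apply this to the decreasing and increasing parts of $\mathcal L(\cdot,y)$, measuring $s$ from the left and right endpoint respectively. This gives
$$\mathcal L(s,y)=\mathcal L_{\min}(y)+\int(1-\varphi(s))_+\,dm_y(\varphi),$$
where $m_y$ has mass at most $2$ and each $\varphi$ is affine and nonnegative on the prediction interval.

The function $(1+\ln u)_+$ is $e$-Lipschitz on $[0,1]$. By Jackson's theorem, it is within $\varepsilon/32$ of a polynomial $\sum_jh_ju^j$ of degree $O(1/\varepsilon)$. Hence
$$\Big|(1-s)_+-\sum_jh_je^{-js}\Big|\le\varepsilon/32\qquad(s\ge0).$$
This polynomial is bounded by $2$ on $[0,1]$, so its Chebyshev expansion gives $\sum_j|h_j|=e^{O(1/\varepsilon)}$. Choose a positive integer $n=O(1/\varepsilon)$ with $e^{-n}\sum_j|h_j|\le\varepsilon/32$.

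Suppose first that $n\le\alpha_0\ln T$, and take $p$ from Lemma 6. In every round, draw $R$ with probability $|\hat p(R)|/W$ and transmit its bundles. This costs $O(\Phi_n)$, which is within the claimed bound. For a candidate $w$, put $s_i=\sum_{k\in\text{bundle }i}w_k\varphi(X_k)$. The server can compute
$$\hat{\mathcal L}(w)=\mathcal L_{\min}(y)+W\operatorname{sgn}\hat p(R)\int\sum_jh_j\prod_{i\in R}(2e^{-js_i}-1)\,dm_y(\varphi).$$
For independent bits with $\Pr(z_i=0)=e^{-js_i}$,
$$\sum_R\hat p(R)\prod_{i\in R}(2e^{-js_i}-1)=\mathbb E\,p(z).$$
By (1), this is within $e^{-n}$ of $\Pr(z=0)=e^{-j\varphi(\langle w,X\rangle)}$. So $\hat{\mathcal L}(w)$ has bias at most $\varepsilon/8$. Its magnitude is at most $1+2W\sum_j|h_j|\le T^{1/3}$.

Minimize the average of $\hat{\mathcal L}$ over the points of $\Delta$ with denominator $\lceil4K/\varepsilon\rceil$. Every $u\in\Delta$ has such a point $w\ge(1-\varepsilon/4)u$. By convexity and boundedness, the risk of $w$ exceeds that of $u$ by at most $\varepsilon/4$. Hoeffding's maximal inequality bounds the expected excess risk by
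$$\frac\varepsilon4+\frac\varepsilon4+O\Big(T^{1/3}\sqrt{K\ln(K/\varepsilon)/T}\Big)\le\varepsilon.$$

If instead $n>\alpha_0\ln T$, then $C=O(C/(\varepsilon\ln T))$. In that case transmit all models and minimize the empirical risk over the same grid. ∎

## Appendix B. Proofs of the Lower Bounds

Any law of $X$ on $(0,1]^K$ can be realized with fixed, known models: take $x=X$, label $y=1$, and $f_k(1\mid x)=x_k$. It therefore suffices to specify laws of $X$.

For signed measures on vectors indexed by bundles, write $\mu\equiv_b\mu'$ if their marginals agree on every $R$ with $d(R)\le b$. Let $\delta_z$ denote a point mass and $e_i$ a unit vector.

**Lemma 8.** *For every $b>0$ there are probability laws $Q,Q'$ on $\{0,1\}^M$ with*
$$\sum_id_i^2(\delta_{e_i}-\delta_0)\equiv_bb^2(Q-Q').\tag{7}$$

*Proof.* Let $P_\theta$ be the product law with $\Pr(z_i=1)=(1-\cos d_i\theta)/2$. Let $f$ depend only on coordinates of total cost at most $b$. Then $\phi(\theta)=\mathbb E_{P_\theta}f$ is a finite linear combination of functions $\cos\omega\theta$ with $|\omega|\le b$, and
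$$2\phi''(0)=\sum_id_i^2\big(f(e_i)-f(0)\big).$$
On $[-\pi,\pi]$ we have the Fourier series $x^2=4\sum_{l\ge1}(-1)^l(\cos lx-1)/l^2$. Substituting $x=\pi\omega/b$ and using linearity gives
$$2\phi''(0)=b^2\sum_{l\ge1}(-1)^{l+1}\frac8{\pi^2l^2}\big(\phi(l\pi/b)-f(0)\big).$$
The numbers $8/(\pi^2l^2)$ sum to $1$ over odd $l$ and to $\frac13$ over even $l$. So (7) holds with
$$Q=\sum_{l\text{ odd}}\frac{8}{\pi^2l^2}P_{l\pi/b},\qquad Q'=\frac23\delta_0+\sum_{l\text{ even}}\frac8{\pi^2l^2}P_{l\pi/b}.\qquad∎$$

Put $\nu=\sum_id_i^2\delta_{e_i}/\|d\|_2^2$ and $\rho=b^2/(\|d\|_2^2+b^2)$. Rearranging (7) gives
$$(1-\rho)\delta_0+\rho Q\ \equiv_b\ (1-\rho)\nu+\rho Q'.\tag{8}$$

To *thin* a vector $z\in\{0,\dots,L\}^M$, choose one representative in each bundle, independently of one another and of $z$. Model $k$ in bundle $i$ is chosen with probability $c_k/d_i$. Set $Z_k=z_i$ for the representative of bundle $i$, and $Z_k=0$ for all other models. Representatives are redrawn for every sample.

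**Lemma 9.** *Bundle at scale $\beta=B/\ln T$, and let $\mu\equiv_{7B}\mu'$ be probability laws. Suppose each reported $X_k$ is a fixed function of $Z_k$. For any server with budget $B$, the laws of its output under the two thinned distributions are within total variation $1/T$.*

*Proof.* Fix $S$ with $c(S)\le B$, and let $R$ be the set of bundles whose representative lies in $S$. Models of cost at least $\beta$ contribute at most $B$ to $d(R)$.

Write the contribution of the packed bundles as $2\beta U$. Then $U$ is a sum of independent $[0,1]$-valued variables, and $\mathbb EU\le B/(2\beta)=\frac12\ln T$. Thus $\mathbb Ee^U\le e^{(e-1)\mathbb EU}\le T$, and $\Pr(U>3\ln T)\le T^{-2}$.

Outside this event $d(R)\le7B$. Given such representatives, the report has the same law under $\mu$ and $\mu'$. Coupling the two runs round by round proves the claim. ∎

We use the following consequence twice. If the two excess risks sum to at least $s$ for every $w$, then one of the two expected excess risks is at least $s(1-1/T)/2\ge s/4$.

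The next lemma is a two-block form of the improvement inequality in [21].

**Lemma 10.** *Let $0<\gamma\le\frac12$ and $w'_k=(1-\gamma)w_k+\gamma/K$. For a nonempty proper subset $H\subset[K]$, let $\theta=\sum_{k\in H}w'_kX_k/\langle w',X\rangle$ and $\bar\theta=\mathbb E\theta$. With $\mathrm{kl}$ the binary relative entropy,*
$$\mathcal E(w)\ge\mathrm{kl}\big(\bar\theta\,\|\,w'(H)\big)-2\gamma.$$

*Proof.* Rescale $w'$ on $H$ and on its complement to obtain $u\in\Delta$ with $u(H)=\bar\theta$. Then
$$\frac{\langle u,X\rangle}{\langle w',X\rangle}=\theta\frac{\bar\theta}{w'(H)}+(1-\theta)\frac{1-\bar\theta}{1-w'(H)}.$$
Concavity of the logarithm gives $\mathcal E(w')\ge\mathrm{kl}(\bar\theta\|w'(H))$. Since $w'\ge(1-\gamma)w$, we also have $\mathcal E(w)\ge\mathcal E(w')-2\gamma$. ∎

**Lower bound of Theorem 1.** Suppose $\mathcal E^*(B,T)\le\varepsilon$. Since $\Phi_n\le2C$, we may assume $B\le C/8$. Let $m$ be the largest integer with $16^{-m}/8>\varepsilon$. Then $1\le m\le n\le9m$.

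Set aside a cheapest model and call it model $K$. The remaining costs $c'$ have sum $C'\ge C/2$. They also satisfy $\kappa_m(c')\ge\kappa_m(c)/2$, because $\kappa_m(c)\le\kappa_m(c')+c_K$ and $c_K\le\kappa_m(c')$. Bundle them at scale $\beta=B/\ln T\le C'/4$. We claim that
$$\kappa_m(d)<28B.\tag{9}$$
Given (9), Lemma 4 yields $B=\Omega(\kappa_n(c))$. It also yields either $B=\Omega(C)$ or $B^2=\Omega(nBC/\ln T)$. Hence $B=\Omega(\Phi_n)$, as required.

Suppose (9) fails. Sort the bundles by decreasing cost and deal them cyclically into $m$ groups $V_h$. Each nonempty group has norm at least $d_h$ and squared norm at least $\frac1m\sum_{i>m}d_i^2$. Therefore
$$\sum_h\|d_{V_h}\|_2\ge\kappa_m(d)/2\ge14B.$$
In each nonempty group, apply (8) with $b=\|d_{V_h}\|_2/2$, so that $\rho=\frac15$. Let $\psi_h$ be the left side minus the right side. Then $\psi_h(\{0\})\ge\frac35$ and $\|\psi_h\|_1\le2$.

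If $d(R)\le7B$, then some nonempty group has $d(R\cap V_h)\le\|d_{V_h}\|_2/2$. It follows that $\bigotimes_h\psi_h\equiv_{7B}0$. The normalized positive and negative parts of this product are laws $\mu_+\equiv_{7B}\mu_-$ with
$$\mu_+(\{0\})\ge2\cdot4^{-m},\qquad\mu_-(\{0\})=0.$$

Thin these laws. Put $\gamma=16^{-m}/8$ and $\lambda=\gamma^2/K$. Let $X_K=\lambda$. For $k<K$, let $X_k=1$ if $Z_k=1$, and $X_k=\lambda^2$ otherwise.

Apply Lemma 10 with $H=\{K\}$. Since $w'_k\ge\gamma/K$, we have $\theta\ge1-\gamma$ when $Z=0$, and $\theta\le\gamma$ otherwise. Hence $\bar\theta_+-\bar\theta_-\ge2\cdot4^{-m}-2\gamma\ge4^{-m}$. By Pinsker's inequality, every $w$ satisfies
$$\mathcal E_+(w)+\mathcal E_-(w)\ge(\bar\theta_+-\bar\theta_-)^2-4\gamma\ge16^{-m}/2.$$
Lemma 9 now gives $\mathcal E^*(B,T)\ge16^{-m}/8>\varepsilon$, a contradiction. ∎

Theorem 2 requires many indistinguishable laws.

**Lemma 11.** *Partition the bundles into groups $V_1,\dots,V_N$ with $\|d_{V_h}\|_2\ge4b$. For each integer $L\ge1$ there are laws $\mu_1\equiv_b\dots\equiv_b\mu_N$ on $\{0,\dots,L\}^M$ with the following property. Under $\mu_h$, with probability at least $1-2^{-L}$, the largest coordinate is unique and belongs to $V_h$.*

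*Proof.* Let $\omega$ be uniform on $\{0,1\}^N$. Let $Q^\omega$ and $Q'^\omega$ be the images of the laws in Lemma 8 under the map that sets every group with $\omega_h=0$ to zero. This map preserves $\equiv_b$.

Apply the map to (7), multiply by $2(2\omega_h-1)$, and average over $\omega$. On the left, only group $h$ survives. With $s_h=\|d_{V_h}\|_2^2$ and $\nu_h=\sum_{i\in V_h}d_i^2\delta_{e_i}/s_h$, we obtain
$$\nu_h\equiv_b\delta_0-J_h,\qquad J_h=\frac{2b^2}{s_h}\,\mathbb E_\omega\big[(2\omega_h-1)(Q'^\omega-Q^\omega)\big].\tag{10}$$
The signed measure $J_h$ has total mass zero. Moreover $|J_h|\le P/4$ pointwise, where $P=\frac12\mathbb E_\omega[Q^\omega+Q'^\omega]$ is a probability law that does not depend on $h$.

Fix $h$. Define measures on sequences of $l$ layers, each layer in $\{0,1\}^M$, by
$$U_0=\tfrac12,\qquad U_l=2^{-l-1}P^{\otimes l}+U_{l-1}\otimes J_h.$$
By induction, $0\le U_l\le2^{-l}P^{\otimes l}$, and $U_l$ has mass $2^{-l-1}$. Hence
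$$\tilde\mu_h=\sum_{l=0}^{L-1}U_l\otimes\nu_h\otimes\delta_0^{\otimes(L-l-1)}+U_L+2^{-L-1}P^{\otimes L}\tag{11}$$
is a probability law on $L$ layers.

Regard the $L$ bits of a bundle as one coordinate. Substituting (10) into (11) makes the sum telescope:
$$\tilde\mu_h\equiv_b\sum_{l=0}^{L}2^{-l-1}P^{\otimes l}\otimes\delta_0^{\otimes(L-l)}+2^{-L-1}P^{\otimes L}.$$
The right side does not depend on $h$.

The sum in (11) has mass $1-2^{-L}$, and on it the last nonzero layer is a unit vector in $V_h$. Let $z_i$ be the index of the last layer in which bundle $i$ has a one, or $0$ if there is none. Take $\mu_h$ to be the law of $z$. ∎

**Lower bound of Theorem 2.** Since $\mathcal E^*\ge0$, we may assume that $G$ exceeds a large absolute constant. This forces $B\le C/4$. Also, $G\le2K$ by (a2).

Bundle at scale $\beta=B/\ln T$. Every bundle costs at most $B$, and Lemma 4 with $n=1$ gives
$$\|d\|_2^2\ge\max\{\|c\|_2^2,\beta C/4\}\ge GB^2/5.$$
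Put $b=7B$. Pack the bundles, with sizes $d_i^2$, at level $16b^2$, and merge the remainder into a closed part. This gives $N=\Omega(G)$ groups, with $N\ge2$. Let $H_h$ be the set of models in group $h$.

Put $\gamma=1/\ln G$ and $\lambda=\gamma^2/K$, and choose $L$ with $2^{-L}\le\gamma$. Thin the laws of Lemma 11 and set $X_k=\lambda^{L-Z_k}$.

Under law $h$, with probability at least $1-\gamma$, some model in $H_h$ has likelihood at least $1/\lambda$ times that of every other model. In Lemma 10 with $H=H_h$, we therefore have $\bar\theta\ge1-2\gamma$. Since $\mathrm{kl}(\bar\theta\|s)\ge\bar\theta\ln(1/s)-\ln2$,
$$\mathcal E_h(w)\ge(1-2\gamma)\ln\frac1{w'(H_h)}-2.$$

The logarithm lies in $[0,\ln(K/\gamma)]$. By Lemma 9, its expectation at the server's output changes by at most $\ln(K/\gamma)/T\le1$ when law $h$ is replaced by law $1$. For every $w$, Jensen's inequality gives
$$\frac1N\sum_h\ln\frac1{w'(H_h)}\ge\ln N.$$
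Averaging over $h$, we conclude that
$$\mathcal E^*(B,T)\ge(1-2\gamma)\ln N-3\ge\ln(1+G)-O(1).\qquad∎$$

**Lower bound of Theorem 3.** As in the proof for Theorem 1, assume $B\le C/8$, set aside a cheapest model $K$, and bundle the others at scale $B/\ln T$. Suppose $\|d\|_2\ge35B$. Then (8) with $b=7B$ has $\rho\le1/26$. Thin both laws in (8).

Let $v_k>0$ be the probability that $Z=e_k$ under the thinned law $\nu$, so that $\sum_{k<K}v_k=1$. Set $X_K=\frac12$ and $X_k=Z_k/v_k$ for $k<K$. Use the loss $(1-s)_+$ on $[0,\max_k1/v_k]$, which satisfies (a3).

Under the first law, $w$ has risk at least $1-w_K/2-\rho$, while model $K$ has risk $\frac12$.

Under the thinned $\nu$, we have $\mathbb E\langle w,X\rangle=1-w_K/2$. So under the second law, $w$ has risk at least $w_K/2-\rho$, while the ensemble $v$ has risk at most $\rho$.

The two excess risks sum to at least $\frac12-3\rho>\frac13$. By Lemma 9, the minimax excess risk is at least $\frac1{12}>\varepsilon$. Accuracy $\varepsilon$ therefore requires $\|d\|_2<35B$. Lemma 4 with $n=1$ then gives $B=\Omega(\|c\|_2+C/\ln T)$. ∎
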